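# The price of a fixed mesh in learning firmly nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firmly nonexpansive operators can be learned by fixing a simplicial partition and fitting a piecewise affine map whose slope is constrained on each simplex. We ask how much accuracy the exact constraint costs, and whether a better partition avoids the cost. In dimension $d\ge2$, unconstrained interpolation with $m$ vertices has error of order $m^{-1/d}$. We prove that, under the constraint, the smallest worst-case error over all partitions is of order $m^{-2/(3d)}$, up to a logarithm when $d=2$. The lower bound assumes nothing about the shape of the simplices and already holds for projections onto half-spaces. For elements of degree $q\geq2$, the sharp order is $m^{-2q/((2q+1)d)}$. Finally, we show that the order $m^{-1/d}$ is recovered if the partition may depend on the operator.

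**Keywords.** firmly nonexpansive operators, Plug-and-Play methods, constrained approximation, simplicial partitions, locking

**AMS subject classifications.** 41A29, 41A46, 47H09, 65D15

## 1. Introduction

Splitting methods for inverse problems access the regularizer through its proximal map. Plug-and-Play methods [19] put a learned operator $T$ in its place. The usual convergence theorems survive if $T$ is firmly nonexpansive, that is, if $N=2T-\mathrm{Id}$ is $1$-Lipschitz [3, 18]. They do not tolerate a slightly larger constant, so a discretization has to keep the constraint exactly.

Bredies, Chirinos-Rodríguez and Naldi [4] give such a discretization. They build a simplicial partition from the training inputs and fit a continuous piecewise affine $N$ whose Jacobian has norm at most one on every simplex. They prove convergence, without a rate, as the mesh size $h$ tends to zero. Their proof mollifies at a scale $\delta$, interpolates and rescales, as does a construction in [8]. Tracking the constants gives an error $\delta+h/\delta$, hence $h^{1/2}$. Interpolation without the constraint has error $h$.

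Related work does not decide between these orders. Finite element estimates under gradient constraints, such as [2], concern scalar solutions of variational inequalities. Fixed meshes can obstruct a convexity constraint [6], but there even density fails. Brehm's theorem [5, 1] gives piecewise isometric approximations on partitions that depend on the operator; we know of no optimal bound on the number of pieces. The recent approximation bounds for vector-valued $1$-Lipschitz networks [16] do not aim at optimal size.

We therefore ask two questions. What does exact nonexpansiveness cost on the best partition with $m$ vertices? Is the cost caused by the constraint itself, or by choosing the partition before seeing the operator?

### Contributions

Let $e(N,\mathfrak T)$ be the uniform distance from $N$ to the nonexpansive piecewise affine maps on $\mathfrak T$. With $N$ ranging over nonexpansive operators and $\mathfrak T$ over all partitions with at most $m$ vertices, we prove
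$$
\inf_{\mathfrak T}\sup_N e(N,\mathfrak T)\asymp m^{-2/(3d)},\qquad \sup_N\inf_{\mathfrak T} e(N,\mathfrak T)\asymp m^{-1/d}.
$$
When $d=2$, our lower bound in the first relation loses a factor $(\log m)^{4/3}$.

- In Section 3.1 we obtain the rate $h^{2/3}$ on regular partitions, and $h^{2q/(2q+1)}$ for elements of degree $q$. The gain comes from a quadratic mollification estimate, in the spirit of [9].
- In Sections 3.2–3.4 we prove the matching lower bounds for arbitrary partitions, in every $L^p$ norm. We follow the crease of an approximate fold from coarse to fine scales, an idea familiar from scale-space methods [20]. Córdoba's $L^2$ argument for Kakeya sets [10] then shows that creases in different directions cannot share a small set of vertices.
- In Section 3.5 we deduce the sharp exponent for the learning problem of [4]. We also show that scalar functions lose at most a logarithm.
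- In Section 4 we construct adapted partitions of optimal size. We smooth the graph of $N$ by spacelike mean curvature flow [13, 14] and use the induced metric to shape the cells, as in anisotropic mesh adaptation [15].

## 2. Preliminaries

### 2.1. Notation and definitions

We fix integers $d\ge2$ and $q\ge1$, and a compact convex polytope $\Omega\subset\mathbb R^d$ with non-empty interior. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure. Positive constants $c,C$ depend only on $d,q,\Omega$, unless stated otherwise. We write $G_\delta$ for the centered Gaussian density with covariance $\delta^2I$.

A *partition* $\mathfrak T$ is a finite face-to-face simplicial partition of $\Omega$. The hat function of a vertex $P$ is $\lambda_P$. We call $\mathfrak T$ *$(h,\varrho)$-regular* if every simplex $S$ has diameter at most $h$ and contains a ball of radius $\varrho\operatorname{diam}S$. For $h\le1$, edgewise subdivision [11] gives such partitions with at most $Ch^{-d}$ vertices and with $\varrho$ independent of $h$. On a regular partition, the continuous Lagrange interpolant $\mathcal I$ of degree $q$ satisfies
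$$
\sup_S|\nabla(\mathcal If-f)|\le C_\varrho h^q\sup_S\|D^{q+1}f\| \tag{2.1}
$$
for smooth $f$; see [7, Section 3.1].

### 2.2. The approximation problem

Let $\mathcal N$ be the set of nonexpansive maps $\Omega\to\mathbb R^d$. We extend them to $\mathbb R^d$ by composition with $\operatorname{proj}_\Omega$. Let $\mathcal N_q(\mathfrak T)$ consist of those that are polynomials of degree at most $q$ on each simplex. Thus $\mathcal N_1(\mathfrak T)$ is the class used in [4]. For $1\le p\le\infty$, set
$$
e_{p,q}(N,\mathfrak T):=\inf\{\|N-L\|_{L^p(\Omega)}:L\in\mathcal N_q(\mathfrak T)\}.
$$
The correspondence $T=(\mathrm{Id}+N)/2$ halves distances and preserves piecewise polynomials. All our results therefore transfer to firmly nonexpansive operators.

## 3. Prescribed partitions

### 3.1. An upper bound

Wherever a mollified function bends, mollification has also shortened its gradient. This slack absorbs the interpolation error to first order.

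**Theorem 3.1.** *If $\mathfrak T$ is $(h,\varrho)$-regular and $h\le1$, then $e_{\infty,q}(N,\mathfrak T)\le Ch^{2q/(2q+1)}$ for all $N\in\mathcal N$, with $C$ depending also on $\varrho$.*

*Proof.* Let $\delta=h^{2q/(2q+1)}\ge h$ and $N_\delta=N*G_\delta$, so that $|N_\delta-N|\le C\delta$. Fix a unit vector $a$ and put $f=\langle a,N\rangle$ and $f_\delta=f*G_\delta$. For $x$ in the interior of a simplex $S$,
$$
\sigma^2:=\int|\nabla f(z)-\nabla f_\delta(x)|^2G_\delta(x-z)\,dz\le1-|\nabla f_\delta(x)|^2 .
$$
If $x'\in S$ and $\alpha$ is a multi-index of order $q$, then
$$
\partial^\alpha\nabla f_\delta(x')=\int\big(\nabla f(z)-\nabla f_\delta(x)\big)\,\partial^\alpha G_\delta(x'-z)\,dz .
$$
Since $|x-x'|\le\delta$, we have $\int|\partial^\alpha G_\delta(x'-z)|^2/G_\delta(x-z)\,dz\le C\delta^{-2q}$. Cauchy–Schwarz gives $\sup_S\|D^{q+1}f_\delta\|\le C\sigma\delta^{-q}$. By (2.1),
$$
|\nabla\mathcal If_\delta(x)|\le\sqrt{1-\sigma^2}+C(h/\delta)^q\sigma\le\sqrt{1+C^2(h/\delta)^{2q}}\le1+C'\delta .
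$$
As $a$ is arbitrary and $\Omega$ is convex, $\mathcal IN_\delta$ is $(1+C'\delta)$-Lipschitz. It agrees with $N_\delta$ at the vertices, so it lies within $Ch$ of $N_\delta$. Contracting it by the factor $(1+C'\delta)^{-1}$ about one of its values changes it by at most $C\delta$ and produces an element of $\mathcal N_q(\mathfrak T)$. ∎

### 3.2. Locating a crease

The exponent $2/3$ has a simple explanation. Smoothing a fold over a width $w$ on a misaligned mesh creates slopes of size $h/w$ along the crease. These shorten the crease by $(h/w)^2$, which is comparable to $w$ when $w\asymp h^{2/3}$. A general partition, however, may contain thin simplices aligned with many folds at once. The next three subsections deal with this possibility.

After a translation and a dilation, we assume that $\Omega$ contains the ball of radius $7$ about the origin. Let $n=q+2$ and $0<w<1/(2n)$, and put
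$$
\kappa=w^{1+1/(2q)},\qquad \mathcal B=2nw\mathbb Z\cap[0,1].
$$
Given a unit vector $\nu$, write points as $y\nu+t$ with $t\perp\nu$, and let $D_\rho=\{t\perp\nu:|t|\le\rho\}$. For $b\in\mathcal B$, define a fold and a slab by
$$
\Phi_{\nu,b}(y\nu+t)=|y-b-w|\,\nu+t,\qquad Z_{\nu,b}=\{y\nu+t:\ b\le y\le b+nw,\ t\in D_6\}.
$$
A constant $c_0=c_0(d,q)\in(0,1)$ will be fixed in Section 3.4. Until then, no other constant depends on it.

**Definition 3.2.** A partition $\mathfrak T$ *resolves folds at scale $w$* if, for every $\nu$, there are $L_{\nu,b}\in\mathcal N_q(\mathfrak T)$ such that
$$
\sum_{b\in\mathcal B}\int_{Z_{\nu,b}}|L_{\nu,b}-\Phi_{\nu,b}|\le c_0w. \tag{3.1}
$$

Suppose that this holds. Fix $\nu$ and set $v_b(y,t)=\langle L_{\nu,b}((b+y)\nu+t),\nu\rangle$ for $0\le y\le nw$. The following lemma is the only place in the lower bound where the Lipschitz constant must equal one.

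**Lemma 3.3.** $\displaystyle\sum_b\int_0^{nw}\!\!\int_{D_5}|\nabla_tv_b|\,dt\,dy\le C\sqrt w$.

*Proof.* Drop the subscripts. For a unit vector $\tau\perp\nu$, the bound $|\partial_\tau L|\le1$ gives, almost everywhere,
$$
(\partial_\tau v)^2\le1-\langle\partial_\tau L,\tau\rangle^2\le2\big(1-\langle\partial_\tau L,\tau\rangle\big)=2\,\partial_\tau\langle\Phi-L,\tau\rangle .
$$
Sum over an orthonormal basis of $\nu^\perp$, multiply by $\min\{1,(6-|t|)^+\}$, and integrate by parts in $t$. By (3.1), $\sum_b\int_0^{nw}\int_{D_5}|\nabla_tv_b|^2\le2w$. The slabs have bounded total volume, so Cauchy–Schwarz concludes the proof. ∎

We measure bending at dyadic scales. Let $B$ be the cardinal B-spline obtained by convolving $n$ copies of $\mathbf 1_{[0,1]}$. It satisfies
$$
B(y)=\sum_{j=0}^n\beta_jB(2y-j),\qquad \beta_j=2^{1-n}\binom nj,\qquad \sum_{j\text{ even}}\beta_j=\sum_{j\text{ odd}}\beta_j=1 .
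$$
The function $\psi=B^{(q+1)}$ is bounded, is supported in $[0,n]$, and annihilates polynomials of degree at most $q$. Since $B(y)=y^{q+1}/(q+1)!$ on $[0,1]$,
$$
\int|y-1|\psi(y)\,dy=2B^{(q-1)}(1)=1. \tag{3.2}
$$

Let $s_k=2^{-k}w$ and $I_k=\{0,\dots,n(2^k-1)\}$. For $v=v_b$ and $i\in I_k$, put
$$
\mu_{k,i}(t)=\frac{w^{q-1}}{s_k^{q+1}}\int_0^{nw}v(y,t)\,\psi(y/s_k-i)\,dy .
$$
Differentiating the refinement relation for $B$ gives
$$
\mu_{k,i}=\sum_{j=0}^n\beta_j\,\mu_{k+1,2i+j}. \tag{3.3}
$$
These numbers have signs, but they still determine a stable random position for the crease. Fix an integer $K\ge0$ and put $r=s_K$.

**Lemma 3.4.** *There is a jointly measurable random function $\gamma:D_5\to rI_K$ such that, for all $t,t'\in D_5$, $i\in I_K$ and $s>0$,*

(i) $\displaystyle\mathbb P(\gamma(t)=ir)\le|\mu_{K,i}(t)|+\frac rw\,|1-\mu_{0,0}(t)|$,

(ii) $\displaystyle\mathbb P(|\gamma(t)-\gamma(t')|>s)\le C\frac{w^{q-1}}{s^{q+1}}\int_0^{nw}|v(y,t)-v(y,t')|\,dy$.

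*Proof.* The numbers $\tilde\mu_{k,i}=\mu_{k,i}+2^{-k}(1-\mu_{0,0})$ also satisfy (3.3), and $\tilde\mu_{0,0}=1$. For each $t$, define a Markov chain starting at $i_0(t)=0$. From $i_k=i$ it moves to $i_{k+1}=2i+j$ with probability
$$
\pi_j(t)=\frac{\beta_j\,\tilde\mu^+_{k+1,2i+j}(t)}{\sum_l\beta_l\,\tilde\mu^+_{k+1,2i+l}(t)} .
$$
The chain visits only states with $\tilde\mu_{k,i}(t)>0$, and by (3.3) the denominator is at least $\tilde\mu_{k,i}(t)$. We couple the chains by inverse transform sampling, using at each step one independent uniform variable common to all $t$. Set $\gamma(t)=r\,i_K(t)$.

The weights $\beta_j$ leading into a given state sum to at most one. Induction therefore gives
$$
\mathbb P(i_k(t)=i)\le\tilde\mu_{k,i}^+(t), \tag{3.4}
$$
which proves (i).

Let $\Delta$ be the integral in (ii). If the chains at $t$ and $t'$ are both in state $i$ at level $k$, they separate at the next step with probability at most
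$$
(n+1)\sum_j|\pi_j(t)-\pi_j(t')|\le\frac{2(n+1)}{\tilde\mu_{k,i}(t)}\sum_j\beta_j\,|\tilde\mu_{k+1,2i+j}(t)-\tilde\mu_{k+1,2i+j}(t')| .
$$
By (3.4), the probability that they first separate at level $k+1$ is at most
$$
C\sum_{l\in I_{k+1}}|\tilde\mu_{k+1,l}(t)-\tilde\mu_{k+1,l}(t')|\le Cw^{q-1}s_{k+1}^{-q-1}\Delta .
$$
Here we used the bounded overlap of the translates of $\psi$ and the bound $\#I_k\le n2^k$. Summing over levels yields $\mathbb P(i_k(t)\ne i_k(t'))\le Cw^{q-1}s_k^{-q-1}\Delta$.

Finally, $\gamma(t)\in[i_ks_k,(i_k+n)s_k]$ for every $k\le K$. If $s\ge nw$, there is nothing to prove. Otherwise take the least $k\le K$ with $ns_k\le s$, or $k=K$ if there is none. Then $s_k\ge s/(2n)$, and $i_k(t)=i_k(t')$ implies $|\gamma(t)-\gamma(t')|\le s$. This proves (ii). ∎

Write $\gamma_b$ and $\mu^b_{k,i}$ for the objects associated with $v_b$. The *thickened creases* are
$$
\Sigma_{\nu,b}=\{(b+y)\nu+t:\ t\in D_1,\ \gamma_b(t)\le y<\gamma_b(t)+r\}.
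$$
For fixed $\nu$ they are disjoint and lie in $\{|x|\le3\}$. Their total volume is the deterministic number
$$
V=r\,|D_1|\,\#\mathcal B\asymp r/w .
$$

### 3.3. Two properties of creases

We first show that a crease rarely crosses a long simplex transversally. For $x\in\Omega$, let $P(x)$ be the first vertex, in a fixed enumeration, with $\lambda_{P(x)}(x)\ge1/(d+1)$. Let $nr\le\vartheta\le1/4$ and $R=2dnr/\vartheta$. We call $x$ *$\nu$-transversal* if
$$
|P(x)-x|\ge R\qquad\text{and}\qquad|\langle P(x)-x,\nu\rangle|\ge\vartheta\,|P(x)-x| .
$$

**Lemma 3.5.** *The expected volume of the $\nu$-transversal points of $\bigcup_b\Sigma_{\nu,b}$ is at most $C\big(c_0+\vartheta^{-1}(\kappa/r)^q\big)V$.*

*Proof.* We integrate Lemma 3.4(i) over the transversal points $x=(b+y)\nu+t$ with $t\in D_1$ and $i=\lfloor y/r\rfloor\in I_K$. By (3.1) and (3.2), $\sum_b\int_{D_1}|1-\mu^b_{0,0}|\le Cc_0/w$. The second term of (i) thus contributes at most $Cc_0V$.

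For the first term, let $P=P(x)$. For $|\eta|\le nr$, put
$$
\theta=\frac{\eta}{\langle P-x,\nu\rangle},\qquad x_\eta=x+\theta(P-x)=(b+y+\eta)\nu+t_\eta .
$$
Transversality gives $|\theta|\le1/(2d)$ and $|t_\eta-t|\le\rho:=nr/\vartheta\le1$.

Consider a simplex containing $x$. The barycentric coordinate of $x_\eta$ at $P$ is at least $(1+d\theta)/(d+1)>0$, and its other coordinates are those of $x$ multiplied by $1-\theta$. Hence $x_\eta$ stays in that simplex, and $\eta\mapsto\langle L_{\nu,b}(x_\eta),\nu\rangle$ is a polynomial of degree at most $q$. Since $\psi$ annihilates it,
$$
|\mu^b_{K,i}(t)|\le C\frac{w^{q-1}}{r^{q+1}}\int|v_b(y+\eta,t)-v_b(y+\eta,t_\eta)|\,d\eta, \tag{3.5}
$$
where the integral is over $|\eta|\le nr$ with $0\le y+\eta\le nw$.

Fix $b,y,\eta$ and write $f=v_b(y+\eta,\cdot)$. On each set where $P(x)$ is constant, $\theta$ is constant, so $t\mapsto t_\eta$ is a homothety of ratio at least $3/4$. Moreover, $\lambda_{P(x)}(x_\eta)>0$, and at most $d+1$ hat functions are positive at any point. The map $t\mapsto t_\eta$ therefore has multiplicity at most $d+1$. It pushes Lebesgue measure forward to a measure on $D_2$ with bounded density.

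Let $g(t)$ be the mean of $|f(t+z)-f(t)|$ over $z\in D_{2\rho}$. Comparing $f(t)$ and $f(t_\eta)$ with the values of $f$ on $t+D_\rho$ gives
$$
|f(t)-f(t_\eta)|\le2^{d-1}\big(g(t)+g(t_\eta)\big).
$$
The integral of the left side over the relevant $t$ is consequently at most $C\int_{D_2}g\le C\rho\int_{D_5}|\nabla f|$.

Now integrate over $y$ and $\eta$, sum over $b$, and use Lemma 3.3. The total contribution of (3.5) is at most
$$
Cw^{q-1}r^{-q-1}\cdot r\rho\sqrt w\le C\vartheta^{-1}(\kappa/r)^q\,V. \qquad∎
$$

Next we show that most of each crease is a Hölder graph. We distinguish two cases.

- If $(d,q)\ne(2,1)$, fix $a$ with $1/(q+1)<a<1-1/d$, and put $\Lambda=1$.
- If $(d,q)=(2,1)$, put $a=1/2$ and $\Lambda=\log(1/w)$.

Let $\alpha=a/(1-a)$. Then $\alpha<d-1$ in the first case and $\alpha=d-1$ in the second.

**Lemma 3.6.** *There are random sets $H_b\subset D_1$ with $\mathbb E\sum_br|D_1\setminus H_b|\le V/4$ such that, for all $t,t'\in H_b$ and $0<\phi\le1$,*
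$$
|\gamma_b(t)-\gamma_b(t')|\le\tfrac\phi4|t-t'|+C\Lambda\kappa\phi^{-\alpha}. \tag{3.6}
$$

*Proof.* Let $\omega(\lambda)=A\kappa^{1-a}\lambda^a$, where $A=A_0\Lambda^{1/2}$ and $A_0\ge1$. Consider the scales $\lambda=2^j\kappa\le4$ with $j\ge0$. Let $H_b$ consist of those $t\in D_1$ for which, at every such scale,
$$
|\gamma_b(t+z)-\gamma_b(t)|\le\omega(\lambda)
$$
holds for all but a fraction $2^{-d-1}$ of the points $z\in D_\lambda$.

For $z\in D_\lambda$, Lemma 3.3 gives $\sum_b\int_{D_1}\int_0^{nw}|v_b(y,t+z)-v_b(y,t)|\le C\lambda\sqrt w$. By Markov's inequality and Lemma 3.4(ii), the scale $2^j\kappa$ contributes to $\mathbb E\sum_br|D_1\setminus H_b|$ at most
$$
Cr\,w^{q-1}\omega(\lambda)^{-q-1}\lambda\sqrt w\le CVA^{-q-1}2^{-j(a(q+1)-1)} .
$$
In the first case these terms form a convergent geometric series. In the second case there are at most $C\Lambda$ of them, each equal to $CV/(A_0^2\Lambda)$. Their sum is at most $V/4$ if $A_0$ is a large constant.

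Given $t,t'\in H_b$, take the least scale $\lambda\ge|t-t'|$. Then $\lambda\le\max\{\kappa,2|t-t'|\}\le4$. The balls $t+D_\lambda$ and $t'+D_\lambda$ share at least a fraction $2^{1-d}$ of their volume, so some common point is exceptional for neither. Hence, by Young's inequality,
$$
|\gamma_b(t)-\gamma_b(t')|\le2\omega(\lambda)\le\tfrac\phi8\lambda+CA^{1/(1-a)}\kappa\phi^{-\alpha}.
$$
Since $A^{1/(1-a)}\le C\Lambda$ in both cases, (3.6) follows. ∎

### 3.4. A lower bound for every partition

If there are few vertices, Lemma 3.5 confines the creases to a small set. Lemma 3.6 will show that they cannot overlap enough to fit there.

**Proposition 3.7.** *There are $c_0,w_0>0$ such that, if a partition with at most $m$ vertices resolves folds at a scale $w\le w_0$, then $m^{-1/d}\le C\Lambda^2\kappa$.*

*Proof.* Let $\vartheta>0$ be a small constant, to be fixed at the end. Until then, $c$ and $C$ do not depend on it. For $w$ small in terms of $\vartheta$, we can choose $K$ such that
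$$
\vartheta^{-d}\Lambda^2\kappa\le r\le2\vartheta^{-d}\Lambda^2\kappa,\qquad nr\le\vartheta .
$$
The bound in Lemma 3.5 is then at most $C(c_0+\vartheta)V$. We fix $c_0$, and take $\vartheta$ small, so that this is at most $V/4$.

For a unit vector $\nu_0$, let
$$
E=\big\{|x|\le3:\ |P(x)-x|<R\ \text{ or }\ |\langle P(x)-x,\nu_0\rangle|<2\vartheta|P(x)-x|\big\}.
$$
Averaging over the sphere, we can choose $\nu_0$ such that
$$
|E|\le CmR^d+C\vartheta. \tag{3.7}
$$
Take a maximal $w$-separated set of unit vectors $\nu$ with $|\nu-\nu_0|\le\vartheta$. It has $M\ge c(\vartheta/w)^{d-1}$ elements. Since $r\ge w^{3/2}$, we have $MV\ge1$ for small $w$.

For each of these $\nu$, let $U_{\nu,b}$ be the set of points of $\Sigma_{\nu,b}$ that have $t\in H_b$ and are not $\nu$-transversal. Then $U_\nu=\bigcup_bU_{\nu,b}$ is contained in $E$. By Lemmas 3.5 and 3.6, we can fix a realization with
$$
V/2\le|U_\nu|\le V .
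$$

Let $\nu\ne\nu'$, and let $\phi\asymp|\nu-\nu'|\ge w$ be the sine of the angle between them. Put $s=r+C\Lambda\kappa\phi^{-\alpha}$. If $z$ is the difference of two points of $U_{\nu,b}\cap U_{\nu',b'}$, then (3.6) gives
$$
|\langle z,\nu\rangle|+|\langle z,\nu'\rangle|\le\tfrac\phi2|z|+2s .
$$
For $z\in\operatorname{span}(\nu,\nu')$, the left side is at least $\phi|z|$. Each slice of the intersection by a plane parallel to this span therefore has diameter at most $4s/\phi$. Lines parallel to $\nu$ meet the slice in length at most $r$, so its area is at most $4rs/\phi$. Thus $|U_{\nu,b}\cap U_{\nu',b'}|\le Crs/\phi$.

This intersection is empty unless $|b-b'|\le3|\nu-\nu'|+nw$, which leaves at most $C\phi/w^2$ pairs $(b,b')$. Consequently,
$$
|U_\nu\cap U_{\nu'}|\le CV^2\big(1+\Lambda\kappa\phi^{-\alpha}/r\big).
$$
At most $C(\phi/w)^{d-1}$ of our vectors lie within distance $\phi\ge w$ of a given one. Hence $\sum_{\nu'\ne\nu}\phi^{-\alpha}\le C\Lambda w^{1-d}\le C\Lambda\vartheta^{1-d}M$. By the choice of $r$,
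$$
\sum_{\nu,\nu'}|U_\nu\cap U_{\nu'}|\le MV+CM^2V^2\le C'M^2V^2 .
$$

Cauchy–Schwarz, applied to $\sum_\nu\mathbf 1_{U_\nu}$ on $E$, gives $(MV/2)^2\le C'M^2V^2|E|$. So $|E|\ge c$, with $c$ independent of $\vartheta$. We now fix $\vartheta$ so that the last term of (3.7) is at most $c/2$. Then $mR^d$ is bounded below, while $R\le C\Lambda^2\kappa$. ∎

Set $\ell(m)=(\log m)^{4/3}$ if $(d,q)=(2,1)$, and $\ell(m)=1$ otherwise.

**Theorem 3.8.** *Let $\mathfrak T$ be any partition of $\Omega$ with at most $m$ vertices, and let $\varepsilon_m=m^{-2q/((2q+1)d)}$.*

(i) *There is a half-space $H$ such that $e_{\infty,q}(2\operatorname{proj}_H-\mathrm{Id},\mathfrak T)\ge c\,\varepsilon_m/\ell(m)$.*

(ii) *There is a convex function $\varphi$, depending only on one linear form, such that $e_{1,q}(2\operatorname{prox}_\varphi-\mathrm{Id},\mathfrak T)\ge c\,\varepsilon_m/\ell(m)$.*

*Consequently, for $1\le p\le\infty$ and all large $m$,*
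$$
c\,\varepsilon_m/\ell(m)\le\inf_{\mathfrak T}\sup_{N\in\mathcal N}e_{p,q}(N,\mathfrak T)\le C\varepsilon_m,
$$
*where the infimum is over partitions with at most $m$ vertices.*

*Proof.* Translations and dilations preserve both families of operators and change errors by constant factors. We may thus keep the normalization of Section 3.2.

Take $w=c_1\varepsilon_m/\ell(m)$ with $c_1$ small. Then $\Lambda^2\kappa\le Cc_1(1+\log(1/c_1))^2m^{-1/d}$. For a sufficiently small constant $c_1$, Proposition 3.7 shows that $\mathfrak T$ does not resolve folds at scale $w$. Let $\nu$ be a direction for which (3.1) cannot be achieved.

The slabs have bounded total volume, so $e_{\infty,q}(\Phi_{\nu,b},\mathfrak T)\ge cw$ for some $b$. Up to an additive constant, $\Phi_{\nu,b}$ equals $2\operatorname{proj}_H-\mathrm{Id}$ with $H=\{y\ge b+w\}$. This proves (i).

Let $g(y)=\operatorname{dist}(y,w+2nw\mathbb Z)$ and $N(y\nu+t)=g(y)\nu+t$. This map equals $\Phi_{\nu,b}$ on each of the disjoint slabs $Z_{\nu,b}$, so $e_{1,q}(N,\mathfrak T)\ge c_0w$. The function $(y+g(y))/2$ is nondecreasing and $1$-Lipschitz, hence a proximal map on $\mathbb R$ [3, Chapter 24]. This proves (ii).

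The last assertion follows from (ii), Hölder's inequality and Theorem 3.1. ∎

**Remark 3.9.** For $(d,q)=(2,1)$, the logarithm in (i) is absent on standard meshes. Suppose the triangles have diameter at most $h$ and area at least $ch^2$, and the edges have boundedly many directions, as under uniform refinement. Choose $\nu$ so that $\nu^\perp$ makes an angle bounded below with every edge.

Let $L\in\mathcal N_1(\mathfrak T)$ be uniformly within $\varepsilon\in[h,1/5]$ of $|y|\nu+t$, and put $v=\langle L,\nu\rangle$. For almost every $|t|\le1$, the function $\partial_yv$ varies by at least $1$ over $|y|\le4\varepsilon$. The jump of $\nabla v$ across an edge is normal to the edge, so the jumps satisfy $|[\partial_yv]|\le C|[\partial_tv]|$. Summing over edges and arguing as in Lemma 3.3 gives
$$
1\le Ch^{-1}\int_{|y|\le5\varepsilon,\ |t|\le2}|\partial_tv|\le Ch^{-1}\varepsilon^{3/2}.
$$
Thus $\varepsilon\ge ch^{2/3}$.

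### 3.5. Consequences for learning, and the scalar case

In this subsection $q=1$. In the terminology of [4], a family $(\mathfrak T_k)$ is *strongly regular and vanishing* if the simplices of $\mathfrak T_k$ have diameter at most $1/k$ and volume at least a constant times $k^{-d}$. For a probability measure $\mu$ on $\Omega\times\mathbb R^d$ with finite second moments, let $F(N)=\int|N(x)-y|^2\,d\mu$. This covers both the expected and the empirical risk.

**Corollary 3.10.** *For such a family, with constants depending on the family but not on $\mu$,*
$$
\inf_{\mathcal N_1(\mathfrak T_k)}F^{1/2}\le\inf_{\mathcal N}F^{1/2}+Ck^{-2/3}.
$$
*Conversely, for every large $k$ there is a training set, whose inputs are the vertices of $\mathfrak T_k$, with $\inf_{\mathcal N}F=0$ and $\inf_{\mathcal N_1(\mathfrak T_k)}F^{1/2}\ge ck^{-2/3}/\ell(k)$.*

*Proof.* The partitions are $(1/k,\varrho)$-regular for a fixed $\varrho$, and have $m\asymp k^d$ vertices $x_i$. The upper bound follows from Theorem 3.1 and the triangle inequality in $L^2(\mu)$.

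For the converse, use the data $(x_i,N(x_i))$ with $N$ from Theorem 3.8(ii). For $L\in\mathcal N_1(\mathfrak T_k)$, the map $L-N$ is $2$-Lipschitz, and the balls of radius $1/k$ about the vertices cover $\Omega$. Hence $\|L-N\|_{L^1}\le C(F(L)^{1/2}+1/k)$, and the claim follows. ∎

Lemma 3.3 used two components of the output. With a single component, the polynomial loss disappears.

**Proposition 3.11.** *Let $\mathfrak T$ be $(h,\varrho)$-regular with $h\le1/2$. Every $1$-Lipschitz $f:\Omega\to\mathbb R$ is uniformly within $Ch\log(1/h)$ of a $1$-Lipschitz function that is affine on each simplex, with $C$ depending also on $\varrho$.*

*Proof.* Let $\epsilon=2C_\varrho h$, with $C_\varrho$ from (2.1). Put $\rho(x)=(|x|^2+\epsilon^2)^{1/2}$ and $\chi=\rho-\epsilon\log(\rho/\epsilon)$. Then $|\nabla\chi|\le1-\epsilon/\rho$ and $0\le D^2\chi\le I/\rho$, so $|\nabla\chi|^2+\epsilon\|D^2\chi\|\le1$. For an $h$-net $(x_i)$ of $\Omega$ with at most $Ch^{-d}$ points, define the soft minimum
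$$
U(x)=-\epsilon\log\sum_i\exp\big(-(f(x_i)+\chi(x-x_i))/\epsilon\big).
$$
On $\Omega$ it is within $Ch\log(1/h)$ of $\min_i(f(x_i)+|x-x_i|)$, and hence of $f$.

Taking expectations with the normalized exponential weights, we have $\nabla U=\mathbb E\nabla\chi$ and $D^2U=\mathbb ED^2\chi-\epsilon^{-1}\operatorname{Cov}(\nabla\chi)$. Therefore
$$
|\nabla U|^2+\epsilon\|D^2U\|\le\mathbb E\big(|\nabla\chi|^2+\epsilon\|D^2\chi\|\big)\le1 .
$$
On a simplex $S$, evaluate (2.1) at a point where $\|D^2U\|$ attains its maximum $M_S$. The constant gradient of $\mathcal IU$ on $S$ has norm at most $\sqrt{1-\epsilon M_S}+\epsilon M_S/2\le1$. ∎

## 4. Adapted partitions

### 4.1. Smoothing the graph

We now let the partition depend on $N$. We need a smoothing of $N$ that bends very little in the directions where it almost preserves length. For a smooth $u:\mathbb R^d\to\mathbb R^d$ with $J=Du(x)$ and $\|J\|<1$, define local norms on the domain and the target by
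$$
|a|_x^2=|a|^2-|Ja|^2,\qquad \|\xi\|_x^2=\langle(I-JJ^\top)^{-1}\xi,\xi\rangle .
$$
They satisfy $|a|_x\le|a|$ and $|\xi|\le\|\xi\|_x$.

Equip $\mathbb R^d\times\mathbb R^d$ with the quadratic form $Q(x,y)=|x|^2-|y|^2$. The graph of $u$ is then *spacelike*: $Q$ is positive definite on its tangent spaces and negative definite on its normal spaces. We measure its second fundamental form $\mathrm{II}$ using $Q$ on the former and $-Q$ on the latter. We use two known facts about mean curvature flow in this space.

- **Existence.** The flow of the spacelike graph of a smooth periodic map exists for all times $\tau\ge0$ and remains such a graph. This is the long-time existence theorem of [14] for a flat torus and a Euclidean target.
- **Evolution equations** [13, Section 3]. For the position vector $X$ and any fixed point $z$,
$$
(\partial_\tau-\Delta)Q(X-z)=-2d,\qquad(\partial_\tau-\Delta)\|\mathrm{II}\|^2\le-\tfrac2d\|\mathrm{II}\|^4. \tag{4.1}
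$$

**Lemma 4.1.** *For $N\in\mathcal N$ and $0<\delta<1$, there is a smooth $u:\mathbb R^d\to\mathbb R^d$ with $\|Du\|<1$, with $|u-N|\le C\delta$ on $\Omega$, and with*
$$
\|D^2u(x)(a,b)\|_x\le\delta^{-1}|a|_x|b|_x\qquad\text{for all }x,a,b. \tag{4.2}
$$

*Proof.* After translations of domain and target, $\Omega\subset[0,\lambda]^d$ and $|N|\le\lambda$, where $\lambda=\operatorname{diam}\Omega$. Precompose $N$ with the coordinatewise map $x_i\mapsto\operatorname{dist}(x_i,2\lambda\mathbb Z)$. This makes $N$ periodic, keeps it nonexpansive, and does not change it on $\Omega$. Start the flow from $u_0=(1-\delta)N*G_\delta$, and let $u$ be the solution at time $\tau=d\delta^2/2$.

For $z=(x,u_0(x))$, the function $Q(X-z)$ is initially nonnegative. It tends to infinity at spatial infinity, uniformly on bounded time intervals. By (4.1) and the maximum principle, $Q(X-z)\ge-2d\tau$. Taking $X=(x,u(x))$ gives $|u(x)-u_0(x)|\le d\delta$.

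The maximum principle on the torus, applied to the inequality in (4.1), gives $\|\mathrm{II}\|^2\le d/(2\tau)=\delta^{-2}$. It remains to express this in coordinates. The tangent vector $(a,Ja)$ has length $|a|_x$. The normal component of $(0,\xi)$ is $(J^\top\zeta,\zeta)$ with $\zeta=(I-JJ^\top)^{-1}\xi$, and has length $\|\xi\|_x$. Since $\mathrm{II}((a,Ja),(b,Jb))$ is the normal component of $(0,D^2u(a,b))$, (4.2) follows. ∎

Inequality (4.2) resembles self-concordance [17], and the same argument shows that the local norms vary slowly.

**Lemma 4.2.** *Let $u$ be as in Lemma 4.1.*

(i) *If a matrix $W$ satisfies $\|Wa\|_x\le\frac13|a|_x$ for all $a$, then $\|Du(x)+W\|\le1$.*

(ii) *If $|x'-x|_x=\sigma\le\delta/2$, both local norms at $x'$ are within a factor $2$ of those at $x$. Moreover, the affine Taylor polynomial $A_x$ of $u$ at $x$ satisfies*
$$
\|(u-A_x)(x')\|_x\le4\sigma^2/\delta,\qquad\|D(u-A_x)(x')b\|_x\le8(\sigma/\delta)|b|_x .
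$$

*Proof.* The dual norm of $\|\cdot\|_x$ is given by $\|\zeta\|_{x,*}^2=|\zeta|^2-|J^\top\zeta|^2$. The singular value decomposition of $J$ shows that
$$
\|Ja\|_{x,*}\le|a|_x,\qquad|J^\top\zeta|_x\le\|\zeta\|_{x,*}. \tag{4.3}
$$
Hence $|(J+W)a|^2\le|Ja|^2+(\frac23+\frac19)|a|_x^2\le|a|^2$, which proves (i).

Differentiating with respect to $x$ in the direction $a$,
$$
\partial_a|b|_x^2=-2\langle Jb,D^2u(a,b)\rangle,\qquad\partial_a\|\zeta\|_{x,*}^2=-2\langle\zeta,D^2u(a,J^\top\zeta)\rangle .
$$
By (4.2) and (4.3), the derivatives of $\log|b|_x$ and $\log\|\zeta\|_{x,*}$ are bounded by $|a|_x/\delta$.

Take $a=x'-x$ and $f(s)=|a|_{x+sa}$. Then $|f'|\le f^2/\delta$, so $f(s)\le\sigma/(1-s\sigma/\delta)$ and $\int_0^1f/\delta\le\log2$. This proves the comparison of norms along the whole segment. There, (4.2) gives $\|D^2u(x+sa)(a,b)\|_x\le8\sigma|b|_x/\delta$, and integration gives the Taylor bounds. ∎

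### 4.2. From polytopes to simplices

Our construction produces convex cells that need not meet face to face. The usual derived subdivision repairs this at linear cost.

**Lemma 4.3.** *Suppose that $\Omega$ is tiled by $M$ convex $d$-dimensional polytopes with disjoint interiors. If each has at most $k$ facets and meets at most $k$ others, then the tiling is refined by a partition with at most $C(k,d)M$ simplices.*

*Proof.* For $x\in\Omega$, let $\Gamma(x)$ be the intersection, over the tiles containing $x$, of their relatively open faces containing $x$. It is a relatively open convex polytope.

At any $x'\in\Gamma(x)$, these tiles and $\Omega$ have the same tangent cones as at $x$. The tiles therefore cover a neighborhood of $x'$ in $\Omega$, and no other tile contains $x'$. Thus $\Gamma(x')=\Gamma(x)$, and the sets $\Gamma(x)$ partition $\Omega$. Each tile contains at most $C(k,d)$ of them.

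Every closed face of a tile is a union of these sets. So is the closure of each $\Gamma(x)$, being an intersection of closed faces. We have thus obtained a complex of convex cells. In order of increasing dimension, triangulate each cell by coning from a relative interior point over its triangulated boundary. ∎

### 4.3. The optimal rate

**Theorem 4.4.** *For every $N\in\mathcal N$ and $0<\delta<1$, there is a partition $\mathfrak T$ with at most $C\delta^{-d}$ simplices such that $e_{\infty,1}(N,\mathfrak T)\le C\delta$. For all large $m$,*
$$
cm^{-1/d}\le\sup_{N\in\mathcal N}\inf_{\mathfrak T}e_{\infty,1}(N,\mathfrak T)\le Cm^{-1/d},
$$
*where the infimum is over partitions with at most $m$ vertices.*

*Proof.* Take $u$ from Lemma 4.1. Let $\rho=\epsilon\delta$, where $\epsilon\le1/(12\sqrt d)$ will be fixed in terms of $d$.

*Covering.* We use the standard covering for a slowly varying metric [12, Section 1.4]. Choose a maximal family $x_1,\dots,x_M\in\Omega$ for which the ellipsoids $\{x:|x-x_j|_{x_j}\le\rho\}$ are disjoint. Each contains the Euclidean ball of radius $\rho$ about its center, so $M\le C\rho^{-d}$. By maximality and Lemma 4.2(ii), the ellipsoids of radius $5\rho$ cover $\Omega$.

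Let $g_j(x)$ be the maximum norm of $x-x_j$ in a basis that is orthonormal for $|\cdot|_{x_j}$. Put
$$
K_j'=\{g_j\le5\rho\},\qquad K_j=\{g_j\le6\rho\},\qquad\chi_j=\min\{1,(6-g_j/\rho)^+\}.
$$
The boxes $K_j'$ cover $\Omega$. If $K_i$ meets $K_j$, the local norms at $x_i$ and $x_j$ are within a factor $4$. Comparing volumes shows that each $K_j$ meets at most $k=k(d)$ others. We can therefore color the boxes $K_j$ with $k+1$ colors so that boxes of the same color are disjoint.

*Gluing.* For a Lipschitz map $Z$, define
$$
[Z]=\operatorname*{ess\,sup}_x\ \max\Big\{\rho^{-1}\|Z(x)\|_x,\ \sup_{|a|_x\le1}\|DZ(x)a\|_x\Big\}.
$$
In this step, constants depend only on $d$. By Lemma 4.2(ii), $[A_{x_j}-u]\le C\epsilon$ on $K_j$. We start with $L=u$ and treat the colors in turn.

Suppose that $[L-u]\le\eta$, with $\eta\ge\epsilon$, and let $K_j$ have the current color. In a basis that is orthonormal for $\|\cdot\|_{x_j}$, the coordinates of $A_{x_j}-L$ are bounded on $K_j$ by $\beta=C\eta\rho$. Truncate each coordinate to the interval $[-\beta\chi_j,\beta\chi_j]$, and add the resulting map $Z_j$ to $L$.

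The map $Z_j$ is Lipschitz and supported in $K_j$, and $L+Z_j=A_{x_j}$ on $K_j'$. Almost everywhere, the gradient of a coordinate of $Z_j$ is either that of the same coordinate of $A_{x_j}-L$, or $\pm\beta\nabla\chi_j$. Since $|\partial_a\chi_j|\le|a|_{x_j}/\rho$, we obtain $[Z_j]\le C\eta$.

Each color thus multiplies $\eta$ by at most a constant, and at the end $[L-u]\le C\epsilon$. We fix $\epsilon$ so that this is at most $1/3$. By Lemma 4.2(i), $\|DL\|\le1$ almost everywhere, so $L$ is nonexpansive. Also $|L-u|\le\rho$, so $|L-N|\le C\delta$ on $\Omega$.

*Counting.* On $K_j'$, the final $L$ arises from the affine map $A_{x_j}$ through at most $k$ further truncation steps. Its coordinates there are built from affine functions by boundedly many linear combinations, maxima and minima. Hence boundedly many hyperplanes cut $K_j'\cap\Omega$ into cells on which $L$ is affine.

Cut also along the facet hyperplanes of the boxes $K_i'$ that meet $K_j'$. Keep the $d$-dimensional cells that lie in no $K_i'$ with $i<j$. As $j$ varies, we obtain a tiling of $\Omega$ by at most $CM$ polytopes, each with boundedly many facets and neighbors. Lemma 4.3 gives the required partition, and the upper bound in terms of $m$ follows.

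*Lower bound.* Let $N(x)=\operatorname{dist}(x,w\mathbb Z^d)\,e_1$, and suppose that a continuous piecewise affine $L$ satisfies $\|L-N\|_\infty<w/8$. Consider a closed ball of radius $w/4$, contained in $\Omega$ and centered in $w\mathbb Z^d$. On this ball, $\langle L,e_1\rangle$ attains its minimum only in the interior.

Take a minimizer of largest Euclidean norm. If it were not a vertex, it would be the midpoint of a short segment on which $L$ is affine, and one endpoint would be a minimizer of larger norm. Each such ball therefore contains a vertex. For $w=cm^{-1/d}$ with $c$ small, there are more than $m$ such balls, and they are disjoint. ∎

## 5. Conclusions

On a partition chosen in advance, approximating all firmly nonexpansive operators to accuracy $\varepsilon$ within the piecewise affine class of [4] takes on the order of $\varepsilon^{-3d/2}$ vertices, up to a logarithmic factor in the plane. Elements of degree $q\ge2$ reduce this to $\varepsilon^{-d(1+1/(2q))}$. No design of the partition improves these exponents. Adapting the partition to the operator reduces the count to $\varepsilon^{-d}$, the same as without the constraint.

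Two questions remain open. For piecewise affine maps in the plane, we have not determined whether a specially designed partition can gain a logarithmic factor over uniform refinement. Also, Theorem 4.4 assumes that the operator is known. Applied to a Kirszbraun extension of fitted data, it shows that a small and exactly nonexpansive model exists, but it does not give an efficient way to compute one.
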